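# Three Kinds of Probabilistic Induction: A Convergence Proof by Sums of Squares

Claude

*Autonomous unpublished manuscript*

Solomonoff's convergence theorem for operator induction bounds the expected total squared error of a universal mixture by $k\ln 2$. It assumes that the prior weights total at most one, and that the answers come from a conditional probability distribution of weight at least $2^{-k}$, with $k>0$. We give a short, self-contained proof, with the same constant and with strict inequality. The proof adds a variable amount of weight to the true distribution, telescopes a quadratic expression, and integrates over the added weight. Its only estimates are the assumed lower bound on the weight and the nonnegativity of squares. It needs no relative entropy, Pinsker inequality, convexity or reduction to two symbols. The corresponding bounds for sequences and unordered sets follow as well.

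*Keywords: algorithmic probability, universal distribution, operator induction, squared error, proof of convergence*

## 1. INTRODUCTION

Solomonoff [1] treats three prediction problems: continuing a sequence, extending an unordered set of strings, and answering a new question after seeing question–answer pairs. He solves each with a weighted sum of all describable models. His main result [1, eq. (12)] concerns the third problem, operator induction. If the source of the answers has a $k$-bit description, and hence prior weight at least $2^{-k}$, the expected sum of squared errors over all answer symbols is less than $k\ln 2$.

The proof in [1] quotes Hutter's theorem for finite alphabets [2, 3]. That theorem compares squared error with relative entropy, and the comparison is where the difficulty lies. We avoid the comparison by asking how fast the error falls when extra weight $u$ is given to the true source. This rate is a rational expression, and expanding one square bounds it by a telescoping sum. As $u\to\infty$ the error vanishes, so integrating the rate bounds the original error.

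Section 2 gives this argument for sequences and compares it with earlier proofs. Section 3 states the problem for unordered sets. Section 4 proves the operator induction theorem and derives the bound for sets from it. No cited result is used in the proofs.

## 2. SEQUENTIAL PREDICTION

### 2.1. The bound

Fix a finite alphabet and let $\Lambda$ be the empty string. A *measure* is a nonnegative function $P$ on finite strings with $P(\Lambda)=1$ and $P(x)=\sum_tP(xt)$, where $t$ ranges over the alphabet. Its predictions are $P(t|x)=P(xt)/P(x)$.

When $\mu$ generates the data and $P$ predicts it, the error after $x$ and the expected total error are

$$
e(x)=\sum_t\bigl(P(t|x)-\mu(t|x)\bigr)^2,
\qquad
S(P)=\sum_x\mu(x)\,e(x).
\tag{1}
$$

Sums over $x$ are restricted to strings with $\mu(x)>0$. We will prove the following.

IF $P$ and $\mu$ are measures, $0<c<1$, and $P(x)\ge c\,\mu(x)$ for every $x$,

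THEN

$$
S(P)<\ln(1/c).
\tag{2}
$$

### 2.2. The proof

For $u\ge0$ put

$$
R=P+u\mu,\qquad F=\mu^2/R,
$$

with $F=0$ wherever $\mu=0$.

*One symbol.* Fix $x$ with $\mu(x)>0$, and write

$$
r_t=\frac{R(xt)}{R(x)},
\qquad
d_t=\mu(t|x)-r_t=\frac{P(x)}{R(x)}\bigl(\mu(t|x)-P(t|x)\bigr).
$$

Omit any symbol with $r_t=0$, since it has $P(xt)=\mu(xt)=0$. Because $\sum_t r_t=1$ and $\sum_t d_t=0$,

$$
\sum_t\frac{F(xt)}{F(x)}-1
=\sum_t\frac{d_t^2}{r_t}
=\frac12\sum_{t,t'}r_tr_{t'}\Bigl(\frac{d_t}{r_t}+\frac{d_{t'}}{r_{t'}}\Bigr)^2
\ge2\sum_td_t^2.
\tag{3}
$$

The first equality uses $F(xt)/F(x)=(r_t+d_t)^2/r_t$. The second is the expansion of the square. The inequality keeps only the terms with $t=t'$. Multiplying by $F(x)$ gives

$$
\frac{2\mu(x)^2P(x)^2}{(P(x)+u\mu(x))^3}\,e(x)\le\sum_tF(xt)-F(x).
\tag{4}
$$

*All symbols.* Sum (4) over strings of length less than $N$. The right side telescopes to $\sum_{|y|=N}F(y)-F(\Lambda)$. By hypothesis $F(y)\le\mu(y)/(c+u)$, and $F(\Lambda)=1/(1+u)$. Letting $N\to\infty$,

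$$
\sum_x\frac{2\mu(x)^2P(x)^2}{(P(x)+u\mu(x))^3}\,e(x)\le\frac1{c+u}-\frac1{1+u}.
\tag{5}
$$

*All weights.* Integrate (5) over $0\le u<\infty$. The terms on the left are nonnegative, so they may be integrated separately. The coefficient of $e(x)$ has antiderivative $-\mu(x)P(x)^2/(P(x)+u\mu(x))^2$, so its integral is $\mu(x)$. The right side integrates to $\ln(1/c)$. Hence $S(P)\le\ln(1/c)$.

*The strict sign.* If $S(P)=0$ there is nothing to prove. Otherwise choose $x,t,t'$ with $\mu(x)>0$ and $d_t<0<d_{t'}$. As $u$ grows, $d_t/d_{t'}$ is constant and $r_t/r_{t'}$ strictly decreases. The $(t,t')$ term dropped in (3) therefore vanishes for at most one $u$. This term does not depend on $N$, so (5) is strict for every other $u$, and so is its integral. This proves (2). ∎

### 2.3. Variants

For two symbols, the two squares in $e(x)$ are equal. The total error in the probability of the symbol 1 is then less than $\frac12\ln(1/c)$, which is the form in [4].

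The bound also holds if $P$ is only a *semimeasure*, meaning that $P(\Lambda)\le1$ and $P(x)\ge\sum_tP(xt)$. Divide $P$ by $P(\Lambda)$, and assign the missing probability at each string to a new symbol, which then repeats forever and which $\mu$ never produces. The hypothesis is preserved, and $e(x)$ only gains a nonnegative term. Alternatively one may normalize each prediction, as in [1, eq. (2)]. That can only increase $P(x)$, so (2) again applies.

Stopping the integral at $u=v$ gives a further result. For measures as in Section 2.1 and $v\ge 0$, put $P_v=(P+v\mu)/(1+v)$ and $c_v=(c+v)/(1+v)$. The error of $P_v$ after $x$ is $e(x)P(x)^2/(P(x)+v\mu(x))^2$, so (5) yields

$$
0\le S(P)-S(P_v)\le\ln(c_v/c).
\tag{6}
$$

Thus, in a mixture of measures, doubling the weight of the true source and scaling the other weights down proportionally saves at most $\ln2$ in total error.

### 2.4. Earlier proofs

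The binary theorem and the use of the hypothesis $P\ge c\mu$ are due to Solomonoff [4]. Gács [5] treated semimeasures, and Hutter [2, 3] treated finite alphabets. The earlier proofs known to us all bound the total relative entropy $D$ by the chain rule. They then use, for probability vectors $p$ and $q$,

$$
\sum_t(p_t-q_t)^2\le\frac12\Bigl(\sum_t|p_t-q_t|\Bigr)^2\le D(p\|q).
$$

Recent work still takes this route [6, Lemma 1].

The second inequality is Pinsker's. Hutter [2] splits the alphabet by the sign of $p_t-q_t$, merges each part by the log-sum inequality, and quotes the binary case, which needs its own calculus argument. Shorter derivations combine Cauchy–Schwarz with either a classical rational estimate for the logarithm (see [7, Lemma 5.1]) or the formula

$$
D(p\|q)=\int_0^\infty\chi^2\Bigl(p\,\Big\|\,\frac{q+up}{1+u}\Bigr)\frac{du}{1+u},
\qquad
\chi^2(p\|r)=\sum_t\frac{(p_t-r_t)^2}{r_t}.
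$$

Nishiyama and Sason [8, eq. (26) and Proposition 1] give this formula, trace its history, and deduce Pinsker's inequality from it. Even with these shortcuts, the full argument needs the chain rule, an analytic lemma about $D$, a convexity inequality and a comparison of two norms.

Section 2.2 keeps a telescoping sum and an elementary integral. The single expansion (3) replaces both the convexity inequality and the comparison of norms. Neither relative entropy nor absolute distance has to be introduced.

The closest earlier idea is the formula in [8], whose path $q+up$ we apply to whole sequences. Indeed, the right side of (4) integrates to $\mu(x)$ times the relative entropy of the two predictions. Dropping no squares therefore recovers the Kullback–Leibler form of the bound. The telescoping of $F$ is the classical additivity of variance for a martingale, here $\mu/R$. The inequality in (3) is also known, being dual to the bound $1/2$ on the eigenvalues of a multinomial covariance matrix (compare [9]). Our contribution is to derive it by keeping the diagonal of a double sum, and to combine these steps into a direct proof about squared error.

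## 3. INDUCTION ON UNORDERED SETS

Here the data are finite binary strings $D_1,\dots,D_n$, drawn independently from a probability distribution $\mu$. Solomonoff's solution gives them the weight

$$
\sum_j\alpha_j\prod_{i=1}^nP_j(D_i).
\tag{7}
$$

Each $P_j$ has total mass at most one on finite strings, and $\sum_j\alpha_j\le1$. A new string is predicted in proportion to the weight of the enlarged data set. The error bound for this rule is obtained in Section 4.4.

## 4. OPERATOR INDUCTION

Fix arbitrary questions $Q_1,\dots,Q_n$. Their answers $A_1,\dots,A_n$ are finite binary strings. Two predictors are proposed in [1].

### 4.1. First Solution

Encode each pair as one string, consisting of a self-delimiting code for $Q_i$ followed by $A_i$. Apply (7) to these strings and condition on the new question.

### 4.2. Second Solution

The main theorem concerns a mixture of operators $O^j$ with prior weights $a_0^j\ge0$, where

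$$
\sum_AO^j(A|Q)\le1,\qquad\sum_ja_0^j\le1.
$$

The values $O^j(A|Q)$ are nonnegative, and an undefined value counts as zero. The weight of the first $i$ answers is

$$
G_i(A_1,\dots,A_i)=\sum_ja_0^j\prod_{m=1}^iO^j(A_m|Q_m),
\tag{8}
$$

and the prediction is

$$
P(A_i|A_1,\dots,A_{i-1})=\frac{G_i(A_1,\dots,A_i)}{\sum_AG_i(A_1,\dots,A_{i-1},A)}.
\tag{9}
$$

If the denominator is zero, any distribution may be used.

End each answer with a space symbol $s$. After the bits $b$ of an answer have been seen, the probabilities of $0$, $1$ and $s$ are the conditional probabilities under (9) that the answer begins with $b0$, begins with $b1$, or equals $b$. This is the ratio rule of [1, Section 4.3].

### 4.3. Convergence Proof

Suppose the answers are drawn independently from probability distributions $\mu(\cdot|Q_i)$, and that $\mu$ is one of the operators, with weight at least $2^{-k}$ for some $k>0$. For the universal prior with self-delimiting descriptions, $k$ may be taken to be the length of the shortest description of $\mu$.

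Write $Z=A_1sA_2s\cdots A_ns$ and $\mu(Z)=\prod_i\mu(A_i|Q_i)$. Let $P^Z_{i,j}(t)$ and $\mu^Z_{i,j}(t)$ be the probabilities that the $j$th symbol of $A_is$ is $t$, given everything before it. Solomonoff's theorem states that, for every $n$ and every choice of questions,

$$
\sum_Z\mu(Z)\sum_{i=1}^n\sum_{j=1}^{|A_i|+1}\sum_{t\in\{0,1,s\}}
\bigl(P^Z_{i,j}(t)-\mu^Z_{i,j}(t)\bigr)^2<k\ln2.
\tag{10}
$$

The outer sum is over $Z$ with $\mu(Z)>0$, and the index $j$ counts each of the $|A_i|+1$ symbols of $A_is$ once.

To prove (10), let $P(Z)$ be the product of the $n$ predictions (9). When $\mu(Z)>0$, all the $G_i$ are positive. The denominator in (9) is at most $G_{i-1}$, and $G_0\le1$. Therefore

$$
P(Z)\ge\prod_{i=1}^n\frac{G_i}{G_{i-1}}\ge G_n\ge2^{-k}\mu(Z),
\tag{11}
$$

where the last step keeps only the term of (8) belonging to $\mu$.

Follow each $Z$ by infinitely many spaces. Then $P$ and $\mu$ become measures on ternary strings. Summing (11) over the padded sequences that begin with $x$ gives $P(x)\ge2^{-k}\mu(x)$.

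The three inner sums in (10) add up $e(x)$ over the proper prefixes $x$ of $Z$. Each such $x$ occurs with total probability $\mu(x)$. Once $Z$ is complete, both measures predict $s$ with certainty, so the padding contributes no error. The left side of (10) is thus $S(P)$, and (2) with $c=2^{-k}$ proves the theorem. ∎

### 4.4. Alternative Induction Techniques

With every question empty, (8) becomes (7). So (10) holds for unordered sets whenever their source has weight at least $2^{-k}$ in (7), with $k>0$.

This also covers the first solution, provided the pairs are drawn independently from a joint source of weight at least $2^{-k}$. Its errors on answer symbols form part of the total error on the encoded pairs, and that total is less than $k\ln2$. In this case $k$ pays for describing the distribution of the questions as well as that of the answers.
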